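# Prediction Markets, Outside Interests, and Continuous Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

A direct-revelation prediction market can aggregate all of the agents' information if they care only about what it pays them. This paper asks what remains of that guarantee when they also have bounded outside interests, which are unknown to the designer and may depend on the signals and messages. We allow any mechanism with finitely many messages and arbitrarily high stakes, and require only that some equilibrium give a good forecast. For priors of finite rank and full support, we determine the exact limit on the accuracy that can be guaranteed. It is the accuracy of the information left after all continuous symmetries of the prior have been divided out. For some simple two-agent priors nothing is left, and arbitrarily small outside interests can make every equilibrium of any given mechanism uninformative. The limit is approached by a mechanism in which one uninformed agent forecasts the others' reports. The obstruction also affects finite priors with no symmetry. For an open set of priors with two agents and $k\ge20$ signals each, guaranteeing any information against outside interests of size 1 requires stakes above $k/100$. Under the quadratic scoring rule, this is tight up to a logarithmic factor.

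## 1 Introduction

A *prediction market* pays agents for information about a future event and turns that information into a probability. Ordinary markets can fail at this in two ways. Traders may bluff, and information that is useful only in combination may never reach the price [8, 18]. In the standard example of the second failure, two agents each see a fair coin, and the event is that the coins agree. Together they know the answer, but neither has a reason to trade.

Conitzer [5] proposed to remove both failures by mechanism design. Agents report their signals, the reports are converted into a forecast, and the agents are paid from its score. Truthful reporting is then an equilibrium, and it aggregates everything. He also suggested adding uninformed *probability agents* to do the conversion. Recent mechanisms for explanations, evidence and data likewise pay for information beyond a probability [23, 12, 22].

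This solution relies on exact knowledge of the agents' utilities. Real participants may care about the forecast itself, hold side bets, or find some reports more convenient than others [7, 4, 3]. The natural response is to raise the stakes until such *outside interests* are negligible, and with a single agent this works. We ask whether it works with several agents, for any design at all.

It turns out that the coin example is the first member of an instructive family. Let two agents observe independent, uniformly random unit vectors $\theta_1,\theta_2\in\mathbb R^d$, and let the event have probability $(1+\langle\theta_1,\theta_2\rangle)/2$. One agent might know a product's features, and the other the customers' tastes. For $d=1$ these are the coins, and direct revelation with high stakes recovers everything. For $d=2$, direct revelation is still strictly incentive compatible. Yet for every mechanism there are arbitrarily small outside interests under which no equilibrium conveys anything. For $d=3$, the limit on what can be protected is one third of the information's value under the quadratic scoring rule.

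Our main result (Theorem 1) explains these numbers. It applies to any number of agents, provided that their beliefs span finite-dimensional spaces (*finite rank*) and the joint density of their signals is bounded away from zero (*full support*). If the prior has a circle of symmetries, we discard the part of each signal that the circle moves, and we repeat until no circle remains. No mechanism can guarantee more than the information that is left, and some mechanism guarantees almost all of it. The latter uses a probability agent in a new role, namely to forecast the reports.

Exact symmetry is special, but its consequences are not confined to symmetric priors. Theorem 2 gives an open set of finite priors, with $k$ signals per agent, on which the stakes must exceed the outside interests by a factor of order $k$. This is exponential in the number of bits in a signal. We also give a matching upper bound, up to a logarithm.

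Our robustness requirement is in the tradition of essential equilibria, whose connection to the fixed point index is well known [24, 10]. That literature fixes a game, whereas we optimize over mechanisms. In mechanism design, Oury and Tercieux [19] perturb higher-order beliefs. Pei and Strulovici [20] obtain positive results for finitely many states and payoff perturbations that are large but rare. Our perturbations are small but always present. Informative equilibria are also known to be fragile in cheap talk when the sender's preferences do not depend on the state [6, 1]. In our setting the designer has transfers, commitment and a verifiable outcome, and incentives can be strict. The geometric idea behind the negative result, that symmetric systems generically drift along group orbits, comes from equivariant dynamics [9, 15]. The use of private payoff shocks to smooth best responses is due to Harsanyi [11].

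Two features of the model should be noted at the outset. We study exact equilibria. Also, unlike [20], we let outside interests depend on messages, and our negative results use this freedom. Example 2 and Proposition 2 show that simple perturbations already suffice against score-sharing mechanisms and against almost all payment rules, respectively.

## 2 Background

### 2.1 Scoring rules and information mechanisms

Let $x\in\{0,1\}$ indicate whether an event $E$ occurs. A scoring rule $s(p,x)$ is *proper* if reporting the true probability uniquely maximizes the expected score. We fix a proper rule that is continuous in $p\in[0,1]$, such as the *quadratic* rule $1-(p-x)^2$.

Agents $1,\dots,n$ observe signals $\theta_i$ in standard Borel spaces, and $(\theta,x)$ has a common prior $P$. The *gain* of a random forecast $p$ is $\mathbb E\,s(p,x)-\mathbb E\,s(P(E),x)$. We write $\mathrm{Val}(P)$ for the gain of $P(E\mid\theta)$. No forecast based on the signals and independent noise has a larger gain. Under the quadratic rule, $\mathrm{Val}(P)$ is the variance of $P(E\mid\theta)$.

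Given reports $\hat\theta$, the *group-rewarding* mechanism of [5] pays each agent $s(P(E\mid\hat\theta),x)$. The *pivotal* mechanism subtracts a term that the agent cannot affect, so it gives the same incentives.

### 2.2 The fixed point index

Let $U$ be open in a Euclidean space $X$, and let $F:U\to X$ be continuous with a compact set of fixed points. The *index* of $F$ on $U$ is the Brouwer degree of $\mathrm{id}-F$. It is additive and invariant under homotopy, and it is zero if there is no fixed point. A fixed point at which $I-F'$ is invertible is isolated and has index $\operatorname{sign}\det(I-F')$. We use three further facts.

- **(I1)** If $F$ takes values in a subspace $Y$, then its index equals that of its restriction to $U\cap Y$ [16].
- **(I2)** Let a circle group $T$ act orthogonally on $X$, with fixed subspace $X^T$. If $U$ is invariant and $F$ commutes with $T$, then the index of $F$ equals that of its restriction to $U\cap X^T$ [13].
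- **(I3)** The index extends to correspondences with closed graphs and nonempty convex values, within compact convex metrizable subsets of locally convex spaces. It keeps the basic properties above and is multiplicative on products [16].

We also use Sard's theorem and the following consequence of it. Let $L$ and $\mathcal H$ be Euclidean spaces, let $O\subseteq L$ be open, and let $f:O\times\mathcal H\to L$ be a smooth submersion. Then for almost every $H\in\mathcal H$, the zeros of $f(\cdot,H)$ are isolated. Finally, the zero set of a real analytic map is a countable union of analytic submanifolds [2].

## 3 A model with outside interests

### 3.1 Mechanisms and guarantees

The *participants* in a mechanism are the $n$ information agents and any finite number of probability agents, who receive no signal. A *mechanism* consists of a finite message set $M_i$ for each participant, payments $t_i(m,x)$, and a forecast $p(m)$. It may be tailored to $P$. Its *stakes* are $\max|t_i(m,x)|$. A market with finitely many rounds and price levels is a mechanism whose messages are complete trading plans.

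**Definition 1** *Outside interests of size $\eta$ consist of a private shock $\omega_i$ for each participant, and measurable functions $u_i(\theta,\omega,m,x)$ with $|u_i|\le\eta$. The shocks are random vectors, independent of each other and of $(\theta,x)$. Participant $i$ has utility $t_i+u_i$.*

The participants know the resulting game, but the designer knows only $\eta$. By an equilibrium we mean a Bayes–Nash equilibrium.

**Definition 2** *A mechanism* guarantees *gain $v$ against size $\eta$ if, for all outside interests of size $\eta$, some equilibrium has gain at least $v$. The* robust value *of $P$ is the supremum of such $v$ over all mechanisms and all $\eta>0$.*

By scaling, we could equally fix $\eta=1$ and let the designer raise the stakes without limit.

### 3.2 Symmetries of a prior

Let $\mu_i$ be the distribution of $\theta_i$.

**Definition 3** *The prior has* finite rank *if $(\theta,x)$ has a density $g_x(\theta)$ with respect to $\mu_1\otimes\dots\otimes\mu_n$, and each $g_x$ is a finite sum of products of bounded functions of single signals. It has* full support *if $g=g_0+g_1$ is bounded away from zero.*

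Priors with finitely many signals have finite rank, as do priors with polynomial $g_x$ on bounded sets. Independent signals give full support, because then $g=1$.

For a prior of finite rank, let $V_i$ be the space of functions $\mathbb E[f(\theta_{-i},x)\mid\theta_i]$ with $f$ bounded. These spaces contain the constants, and they are the smallest spaces with $g_0,g_1\in V_1\otimes\dots\otimes V_n$. List an $L^2(\mu_i)$-orthonormal basis of $V_i$ as a vector $\phi_i(\theta_i)$, which we call the agent's *features*. We identify a vector $v$ with the function $\langle v,\phi_i\rangle\in V_i$. Then
$$g_x(\theta)=G_x(\phi_1,\dots,\phi_n)$$
for a multilinear form $G_x$. Its coefficient tensor is $\mathbb E[\mathbf 1_x\,\phi_1\otimes\dots\otimes\phi_n]$, where $\mathbf 1_x$ indicates that the outcome is $x$.

**Definition 4** *A* symmetry *of $P$ is a tuple $Q=(Q_1,\dots,Q_n)$ of orthogonal matrices such that $(Q_1\phi_1,\dots,Q_n\phi_n,x)$ has the same distribution as $(\phi_1,\dots,\phi_n,x)$. The prior is* rigid *if it has finitely many symmetries.*

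Symmetries preserve $G_0$ and $G_1$. They form a compact Lie group, so a prior that is not rigid has a group $T$ of symmetries isomorphic to a circle. Let $\Pi_i$ be the average of $Q_i$ over $T$, which is the orthogonal projection onto $V_i^T$. The *quotient* $P/T$ is the prior in which agent $i$ sees only $\bar\theta_i=\Pi_i\phi_i(\theta_i)$.

**Lemma 1** *The quotient has density $G_x(\bar\theta)$. It has finite rank, with spaces $\bar V_i\subseteq V_i^T$, and it has full support if $P$ does. The conditional distribution of $(\bar\theta_{-i},x)$ given $\theta_i$ depends only on $\bar\theta_i$.*

**Proof**: Each $Q\in T$ preserves the distribution of $\phi_i$ and leaves $\bar\theta_i$ unchanged. Averaging over $T$ gives $\mathbb E[\phi_i\mid\bar\theta_i]=\bar\theta_i$. The density of the quotient is the conditional expectation of $g_x$ given $\bar\theta$ under the product measure. By multilinearity this is $G_x(\bar\theta)$, and the claims about rank and support follow. Similarly, given $\theta_i$, the density of $(\bar\theta_{-i},x)$ is $G_x(\phi_i,\bar\theta_{-i})$. Because $T$ preserves $G_x$ and fixes $\bar\theta_{-i}$, this equals $G_x(\bar\theta_i,\bar\theta_{-i})$. ∎

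Taking a quotient lowers $\sum_i\dim V_i$. Hence repeated quotients $P^{\ell+1}=P^\ell/T_\ell$, starting from $P^0=P$, end at a rigid prior $P^J$. We call it a *rigid reduction* of $P$.

### 3.3 The characterization

**Theorem 1** *Let $P$ have finite rank and full support, let $P^*$ be any rigid reduction of $P$, and let $\varepsilon>0$.*

*(a) For every mechanism and every $\eta>0$, there are outside interests of size $\eta$ under which every equilibrium has gain less than $\mathrm{Val}(P^*)+\varepsilon$.*

*(b) Some mechanism with one probability agent guarantees gain $\mathrm{Val}(P^*)-\varepsilon$ against some size $\eta>0$.*

*Hence the robust value of $P$ is $\mathrm{Val}(P^*)$.*

In particular, $\mathrm{Val}(P^*)$ does not depend on the circles chosen. We prove (a) in Section 4 and (b) in Section 5.

**Corollary 1** *A prior of finite rank with independent signals has robust value $\mathrm{Val}(P)$ if and only if it is rigid.*

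**Proof**: A rigid prior is its own reduction. Otherwise, take a circle $T$ of symmetries. The posterior is $G_1(\phi)$ under $P$ and $G_1(\bar\theta)$ under $P/T$. If these agreed almost surely, minimality would give $V_i=V_i^T$ for all $i$, which is false. By properness, $\mathrm{Val}(P/T)<\mathrm{Val}(P)$, and further quotients cannot raise the value. ∎

**Example 1** *Consider the unit vectors from the introduction, with the quadratic rule. Here $V_i$ is spanned by $1$ and the coordinates of $\theta_i$, and $\mathrm{Val}(P)=1/(4d)$. For $d\ge2$, let $T$ rotate both signals by a common angle in each of $\lfloor d/2\rfloor$ disjoint coordinate planes. If $d$ is even, the quotient has constant signals, and the robust value is $0$. If $d$ is odd, each agent keeps one coordinate. This prior is rigid, and the robust value is $1/(4d^2)$.*

We call the case $d=2$ the *circle prior*. Writing the signals as angles $\alpha_1,\alpha_2$ and setting $\Delta=\alpha_1-\alpha_2$, the event has probability $(1+\cos\Delta)/2$.

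**Example 2** *Under the circle prior, take any messages and any forecast rule, and pay both agents $B>0$ times the quadratic score. The expected score is $\frac12+\mathbb E[p-p^2]+\mathbb E[p\cos\Delta]$. Give agent 1 the outside interest $\eta\,p\sin\Delta$. Either agent can deviate by acting as if her signal were rotated through a fixed angle, which does not change the distribution of $p$. The first-order condition for agent 2 is $\mathbb E[p\sin\Delta]=0$, and that for agent 1 is $B\,\mathbb E[p\sin\Delta]=\eta\,\mathbb E[p\cos\Delta]$. So in every equilibrium $\mathbb E[p\cos\Delta]=0$, and the gain is at most $0$, however small $\eta/B>0$ is.*

Intuitively, agent 1 wants to stay slightly ahead of agent 2, and agent 2 wants to catch up. The mechanism cannot penalize their joint drift, because a common rotation changes the distribution of nothing that it observes.

## 4 What no mechanism can guarantee

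An equilibrium that uses information moved by $T$ belongs to a whole circle of equilibria. We will perturb the game so that equilibria are isolated while the symmetry is kept, which leaves no room for such circles. Throughout this section, $P$ has finite rank and full support.

### 4.1 Equilibria as fixed points

Fix a mechanism and $\eta>0$. For a probability agent, set $V_i=\mathbb R$ and $\phi_i=1$. Give each participant a shock $\omega_i\in\mathbb R^{M_i}$ with a $C^\infty$ density supported in $[-\eta/2,\eta/2]^{M_i}$.

A *payoff array* $H$ assigns a multilinear form $H_{i,m}\in\bigotimes_jV_j$ to every participant $i$ and message profile $m$. In the game defined by $H$, participant $i$ has utility
$$H_{i,m}(\phi)/g(\theta)+\omega_i(m_i).$$
The mechanism's expected payments given $\theta$ correspond to the array $H^t_{i,m}=\sum_xt_i(m,x)G_x$. By full support, every $H$ close enough to $H^t$ arises from outside interests of size $\eta$, namely
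$$u_i=(H-H^t)_{i,m}(\phi)/g(\theta)+\omega_i(m_i).\tag{1}$$

Let $w$ list a vector $w_{i,a}\in V_i$ for every $i$ and $a\in M_i$. Suppose that participant $i$ sends the message $a$ that maximizes $\langle w_{i,a},\phi_i\rangle+\omega_i(a)$. Ties have probability zero. Define
$$z_{i,a}(w)=\mathbb E[\mathbf 1\{i\text{ sends }a\}\,\phi_i],\qquad F(w,H)_{i,a}=\sum_{m:\,m_i=a}H_{i,m}\big(\,\cdot\,,(z_{j,m_j}(w))_{j\ne i}\big).$$
Choice probabilities are convolutions with the smooth shock density, so $z$ is smooth and bounded.

The density of $\theta_{-i}$ given $\theta_i$ is $g$. Hence $F(w,H)_{i,a}\in V_i$ is participant $i$'s interim payoff from $a$, apart from her shock. Her interim payoffs lie in $V_i$ against any other strategies as well. It follows that the equilibria are exactly the strategy profiles given by solutions of $w=F(w,H)$. Solutions exist by Brouwer's theorem, and the gain is continuous in $w$.

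Let $T$ be a circle of symmetries, and let $\mathcal H$ be the space of arrays whose forms are all $T$-invariant. It contains $H^t$. For $Q\in T$ and $H\in\mathcal H$, a change of variables gives
$$z(Qw)=Qz(w),\qquad F(Qw,H)=QF(w,H).$$

### 4.2 Removing the symmetric information

**Lemma 2** *For almost every $H\in\mathcal H$, every solution of $w=F(w,H)$ is fixed by $T$.*

**Proof**: The map $H\mapsto F(w,H)$ is linear on $\mathcal H$, but it need not be onto. Let $L(w)$ be its image. We first show that only finitely many subspaces occur as $L(w)$.

Different pairs $(i,a)$ use disjoint parts of $H$, so $L(w)$ is a product of subspaces $L_{i,a}\subseteq V_i$. If a linear map $A$ on $V_i$ commutes with $T$, then applying $A$ in slot $i$ of an invariant tensor gives another invariant tensor. Therefore $AL_{i,a}\subseteq L_{i,a}$.

Now $V_i$ is the orthogonal sum of $V_i^T$ and finitely many complex vector spaces, on which the angle $\tau$ acts as multiplication by $e^{\sqrt{-1}\,j\tau}$ for distinct positive integers $j$. The maps that commute with $T$ include the projections onto these summands. They also include maps that send any nonzero vector of a summand to any other vector of that summand. So $L_{i,a}$ is a sum of whole summands. This leaves finitely many possibilities for $L(w)$, all of them $T$-invariant.

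For each possibility $L$, let $\pi_L$ be the orthogonal projection onto $L$. Let $O_L$ be the set of $w\in L$ for which $H\mapsto\pi_LF(w,H)$ is onto $L$. This set is open in $L$, and
$$(w,H)\mapsto w-\pi_LF(w,H)$$
is a submersion from $O_L\times\mathcal H$ to $L$. So for almost every $H$, its zeros in $O_L$ are isolated, for all $L$ simultaneously.

Take such an $H$ and a solution $w$, and let $L=L(w)$. For every $Q\in T$, the point $Qw$ is a solution with $L(Qw)=QL=L$. It is therefore a zero in $O_L$. The orbit of $w$ is connected and consists of isolated points, so it is a single point. ∎

**Proposition 1** *For every mechanism, every circle $T$ of symmetries and every $\eta>0$, there are outside interests of size $\eta$, not depending on $x$, under which every equilibrium message of participant $i$ depends only on $\bar\theta_i$ and $\omega_i$. Under the circle prior, the messages depend only on the shocks.*

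**Proof**: Use (1) with an array from Lemma 2 that is close to $H^t$. If $w$ is fixed by $T$, then $\langle w_{i,a},\phi_i\rangle=\langle w_{i,a},\bar\theta_i\rangle$. ∎

**Proof of Theorem 1(a)**: We show by induction on the length $J$ of the reduction that there are arrays arbitrarily close to $H^t$ all of whose equilibria have gain less than $\mathrm{Val}(P^*)+\varepsilon$. For $J=0$ this follows from properness.

Otherwise, let $\bar P=P/T$ be the first quotient, and let $\bar H^t$ be the mechanism's array under $\bar P$. By induction, choose a suitable array $\bar H$ for $\bar P$, as close to $\bar H^t$ as desired. Since $\bar V_i\subseteq V_i^T$, both arrays may be regarded as members of $\mathcal H$. Put $H^\circ=H^t+\bar H-\bar H^t$.

If $w$ is fixed by $T$, then so is $z(w)$, and Lemma 1 gives $F(w,H^t)=F(w,\bar H^t)$. For such $w$ we thus have $F(w,H^\circ)=F(w,\bar H)$, whose components lie in the spaces $\bar V_i$. So every $T$-fixed solution for $H^\circ$ is an equilibrium for $\bar H$ under $\bar P$, and has gain less than $\mathrm{Val}(P^*)+\varepsilon$.

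Now take arrays from Lemma 2 that converge to $H^\circ$. Suppose that infinitely many have an equilibrium with gain at least $\mathrm{Val}(P^*)+\varepsilon$. These solutions are bounded and $T$-fixed. A subsequence then converges to a $T$-fixed solution for $H^\circ$ with gain at least $\mathrm{Val}(P^*)+\varepsilon$, a contradiction. ∎

### 4.3 A small disagreement about the prior

The outside interests above are chosen with the mechanism in view. For the circle prior, a single fixed perturbation defeats almost all payment rules.

**Proposition 2** *Under the circle prior, fix finite message sets, and let participant $i$ have utility $t_i+\omega_i(m_i)$, with shocks as above. Suppose it is commonly known that agent 2 alone assigns the event probability $(1+\cos(\Delta+\delta))/2$, where $0<\delta<\pi$. Then for Lebesgue-almost every payment table $t$, every equilibrium is independent of the signals.*

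**Proof**: Equilibria are again fixed points of a smooth map that is linear in $t$ and commutes with rotations. For $i=1,2$, drop the constant coordinate of the vectors $w_{i,a}$ and $z_{i,a}$, and let $W_i,Z_i\subseteq\mathbb R^2$ be their respective spans. The uniform distribution is invariant under reflections, so $Z_i\subseteq W_i$.

At a fixed point, $W_1\subseteq Z_2$ and $W_2\subseteq\mathrm{Rot}_\delta Z_1$. Hence $Z_1\subseteq Z_2\subseteq\mathrm{Rot}_\delta Z_1$. No line is invariant under this rotation, so either $Z_1=Z_2=0$ or $Z_1=Z_2=\mathbb R^2$. In the first case $W_1=W_2=0$, and the signals are ignored.

The second condition defines an open, rotation-invariant set of $w$. On this set the map is onto as a function of $t$. Indeed, flat payments move the constant coordinates freely, and bets on $x$ move an agent's other coordinates throughout a rotated or unrotated copy of the other agent's $Z_j$. So for almost every $t$, the fixed points in this set are isolated. But each lies on a nontrivial circle of fixed points, so there are none. ∎

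## 5 A robust design with information and probability agents

Rigidity alone does not rescue the group-rewarding or pivotal mechanism. Keep $P(E\mid\theta)=(1+\cos\Delta)/2$, but give the two angles independent, positive, nonuniform densities. This prior is rigid. Let the agents report angles, with difference $\hat\Delta$, and pay them by the quadratic rule. Give agent 1 the side bet $\eta(2x-1)\sin\hat\Delta$. The two first-order conditions for rotating one's reports imply $\mathbb E[(2x-1)\cos\hat\Delta]=0$, so the forecast is no better than the constant $1/2$.

Here, however, drift changes the distribution of the reports. The mechanism sees only one draw from that distribution, but a probability agent can be paid to forecast it. (Forecasts of reports are used for a different purpose in [21].) We use her forecast to tax the features of the reports that have become too common. This section proves Theorem 1(b).

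### 5.1 The mechanism

Let $\psi_i\in\mathbb R^{e_i}$ be agent $i$'s features under $P^*$, regarded as a function of $\theta_i$. Let $C=(C_0,C_1)$ be the pair of tensors of $P^*$, with the Euclidean norm. For an $e_i\times e_i$ matrix $A_i$, we write $A_iC$ for the result of applying $A_i$ in slot $i$. Let $R_i$ be the Gram matrix of the slices of $C$ along slot $i$, so that
$$|A_iC|^2=\operatorname{tr}(A_iR_iA_i^\top).$$
The feature spaces are minimal, so $R_i$ is positive definite. For reports $r_i\in\mathbb R^{e_i}$, define the base payment
$$t^\circ(r,x)=C_x(r_1,\dots,r_n)-\tfrac12\sum_jr_j^\top R_jr_j .$$
Under $t^\circ$, agent $i$'s best response is $R_i^{-1}\mathbb E[C_x(\cdot,r_{-i})\mid\theta_i]$. If the others report $\psi_{-i}$, then by Lemma 1 and orthonormality the conditional expectation is $R_i\psi_i$. So her best response is $\psi_i$.

Since $g$ is bounded, these best responses are uniformly bounded over all profiles with $\mathbb E|r_j|^2\le2e_j$ for every $j$. We restrict $r_i$ to a closed ball $\mathcal R_i$ about the origin whose radius exceeds this bound by 1.

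By the density of continuous functions in $L^1$, choose a continuous forecast rule $p:\prod_i\mathcal R_i\to[0,1]$ such that $p(\psi)$ has gain at least $\mathrm{Val}(P^*)-\varepsilon/4$. Let $h(r,x)$ list all products of an outcome indicator with a monomial in $r$ of degree at most $D$. For a strategy profile $r$, let $\nu(r)=\mathbb E\,h(r,x)$ be its *moment vector*, and let $\nu^*=\nu(\psi)$. We take $D\ge\max(n,2)$ large enough for two properties.

1. Each function $s(p(\cdot),x)$ is uniformly within $\varepsilon/4$ of a polynomial of degree at most $D$.
2. Every tuple $Q$ of orthogonal matrices with $\nu(Q\psi)=\nu^*$ is a symmetry of $P^*$.

The first is possible by the Weierstrass theorem. For the second, note that $Q$ acts linearly on moment vectors, so the tuples in question form a closed subgroup. As $D$ grows, these subgroups decrease to the symmetry group, because bounded distributions are determined by their moments. A decreasing chain of compact Lie groups is eventually constant.

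By the first property, there is $\rho_1>0$ such that every profile with $|\nu-\nu^*|\le\rho_1$ has gain at least $\mathrm{Val}(P^*)-\varepsilon$ and satisfies $\mathbb E|r_j|^2\le2e_j$ for all $j$. Write $t^\circ=c\cdot h$.

**Definition 5** *In the* anchored information mechanism *with parameters $K$ and $\rho_0$, each information agent reports $r_i\in\mathcal R_i$. At the same time, a probability agent reports a vector $y$ with $|y-\nu^*|\le\rho_0$. The forecast is $p(r)$. The probability agent receives $-|y-h(r,x)|^2$, and each information agent receives*
$$\big(c-K(y-\nu^*)\big)\cdot h(r,x).$$

We will choose the parameters below, and then replace the message spaces by finite nets.

### 5.2 Consequences of rigidity

For pure profiles, define $\Phi_K(r)=c\cdot\nu(r)-\frac K2|\nu(r)-\nu^*|^2$. Let $\mathcal P$ be the finite-dimensional space of profiles in which the $i$th strategy is a polynomial of degree at most $D$ in $\psi_i$. Strategies that agree almost surely are identified.

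**Lemma 3** *(a) If a pure profile $r$ uses only the signals of $P^*$ and $\nu(r)=\nu^*$, then $r=Q\psi$ for a symmetry $Q$ of $P^*$. (b) There is $K_0>0$ such that for all $K\ge K_0$, the Hessian of $\Phi_K$ at $\psi$ is negative definite on $\mathcal P$.*

**Proof**: (a) Write $r_i=Z_i\psi_i+\xi_i$ with $\mathbb E[\xi_i\psi_i^\top]=0$. The second moments give $Z_iZ_i^\top+\mathbb E[\xi_i\xi_i^\top]=I$, so each $Z_i$ is a contraction. The moments $\mathbb E[\mathbf 1_x\,r_1\otimes\dots\otimes r_n]$ give $Z_1\cdots Z_nC=C$. Therefore $|Z_iC|\ge|C|$, that is, $\operatorname{tr}(R_i(I-Z_i^\top Z_i))\le0$. As $R_i$ is positive definite, $Z_i$ is orthogonal and $\xi_i=0$. Now apply the second property of $D$.

(b) Consider a direction $\delta\in\mathcal P$, and write $\delta_i=A_i\psi_i+\xi_i$ as before. The second derivative of $c\cdot\nu$ at $\psi$ in this direction is
$$q(\delta)=\sum_{i\ne j}\langle C,A_iA_jC\rangle-\sum_i\operatorname{tr}(R_iA_iA_i^\top)-\sum_i\mathbb E[\xi_i^\top R_i\xi_i].$$
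The second derivative of $\Phi_K$ is $q(\delta)-K|\nu'(\psi)\delta|^2$. By compactness of the unit sphere of $\mathcal P$, it suffices to show that $q(\delta)<0$ whenever $\delta\ne0$ and $\nu'(\psi)\delta=0$.

Suppose that $\nu'(\psi)\delta=0$. The two families of moments used in (a) give $A_i^\top=-A_i$ and $\sum_iA_iC=0$. The first sum in $q$ is then
$$-\sum_{i\ne j}\langle A_iC,A_jC\rangle=\sum_i|A_iC|^2,$$
which cancels the second. So $q(\delta)<0$ unless every $\xi_i$ is zero.

In that case $\delta=A\psi$. The group $e^{\tau A}$ acts linearly on moment vectors, and its generator sends $\nu^*$ to $\nu'(\psi)\delta=0$. Hence every $e^{\tau A}$ fixes $\nu^*$ and is a symmetry of $P^*$. Rigidity forces $A=0$. ∎

### 5.3 The index of the accurate equilibria

The mechanism was built from $P^*$, but it is played under $P$, where agents can also use the information that we discarded. Let $P^0,\dots,P^J=P^*$ be the reduction, with spaces $V_i^\ell$. Let $X^\ell$ be the space of profiles $w$ in which $w_i(\theta_i,\cdot)$ is a polynomial in $r_i$ of degree at most $D$, with coefficients in $V_i^\ell$. Thus $X^0\supseteq\dots\supseteq X^J$.

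Let $\Omega\subseteq X^0$ be the open set where, for every $i$ and every feature vector in the support of $\phi_i$, this polynomial has negative definite Hessian on $\mathcal R_i$ and an interior maximizer. For $w\in\Omega$, let $r^w$ be the profile of maximizers, write $\nu(w)=\nu(r^w)$, and define
$$F_K(w)_i(\theta_i,r_i)=\big(c-K(\nu(w)-\nu^*)\big)\cdot\mathbb E[h(r_i,r^w_{-i},x)\mid\theta_i].$$
This is agent $i$'s interim payment when the others play $r^w_{-i}$ and $y=\nu(w)$. The maps $\nu$ and $F_K$ are real analytic in $(w,K)$. Indeed, the maximizers are analytic by the implicit function theorem, locally uniformly over the compact supports, and integration preserves this.

If $|\nu(w)-\nu^*|\le\rho_0\le\rho_1$, then $F_K(w)_i$ is the sum of two polynomials. The first is a quadratic with bounded coefficients, Hessian $-R_i$, and maximizer at distance at least 1 from the boundary of $\mathcal R_i$. The second has coefficients $O(K\rho_0)$. We fix $\rho_0$ so small that, for all $K\in[K_0,K_0+1]$, these images lie in a compact subset of $\Omega$. The fixed points with $|\nu-\nu^*|\le\rho_0$ then form a compact set.

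**Lemma 4** *There are $K\in(K_0,K_0+1)$ and $\rho\in(0,\rho_0)$ such that $F_K$ has a compact set of fixed points and nonzero index on $U=\{w\in\Omega:|\nu(w)-\nu^*|<\rho\}$.*

**Proof**: For any bounded direction $\delta$, the first-order conditions for $r^w$ give
$$\Phi_K'(r^w)\delta=\sum_i\mathbb E\big[\delta_i\cdot\nabla_{r_i}(F_K(w)-w)_i(\theta_i,r_i^w)\big].\tag{2}$$

*Choosing $K$.* The pairs $(K,w)$ with $F_K(w)=w$ form a countable union of analytic manifolds. Put $N=|\nu-\nu^*|^2$. On each of these manifolds, (2) gives $d(c\cdot\nu)=\frac K2\,dN$. Taking the exterior derivative gives $dK\wedge dN=0$. So the map $(K,N)$ has rank at most one, and by Sard's theorem its image has measure zero in the plane.

By Fubini's theorem, we can fix $K\in(K_0,K_0+1)$ so that the values of $N$ at fixed points form a null set. There are then arbitrarily small $\rho$ with no fixed point at $|\nu-\nu^*|=\rho$. For each such $\rho$, the fixed points in $U$ form a compact set.

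*Passing to $P^*$.* By repeated use of Lemma 1, $F_K$ maps $\Omega\cap X^\ell$ into $X^\ell$, and can be computed there under $P^\ell$. The circle $T_\ell$ acts on $X^\ell$ through the coefficients. Because it consists of symmetries of $P^\ell$, it preserves $\Omega\cap X^\ell$ and $\nu$, and it commutes with $F_K$.

If $w$ is fixed by $T_\ell$, then $r^w$ uses only the signals of $P^{\ell+1}$, so $F_K(w)\in X^{\ell+1}$. Applying (I2) and then (I1), the indices on $U\cap X^\ell$ and $U\cap X^{\ell+1}$ agree. Hence the index on $U$ equals the index on $U\cap X^J$.

*The index under $P^*$.* Let $w^*\in X^J$ be the interim base payments against $\psi$. This is a fixed point with $r^{w^*}=\psi$. A fixed point $w$ is determined by $r^w$. So by Lemma 3(a), the fixed points in $X^J$ with $\nu=\nu^*$ are the finitely many images of $w^*$ under the symmetries of $P^*$.

Suppose that $F_K'(w^*)v=v$ for some $v\in X^J$. The derivative of $r^w$ at $w^*$ in direction $v$ is $\delta_i=R_i^{-1}\nabla_{r_i}v_i(\theta_i,\psi_i)$, so $\delta\in\mathcal P$. Put this $\delta$ and $w=w^*+\tau v$ into (2). The right side is $O(\tau^2)$, so differentiating at zero gives $\Phi_K''(\psi)[\delta,\delta]=0$. By Lemma 3(b), $\delta=0$. Since $F_K$ depends on $w$ only through $r^w$, it follows that $v=F_K'(w^*)v=0$.

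Thus $w^*$ is isolated in $X^J$ and has index $\pm1$ there. Its images have the same index, because the derivatives at those points are conjugate. By compactness, $U\cap X^J$ contains no other fixed point once $\rho$ is small. The total index is therefore nonzero. ∎

### 5.4 Adding the outside interests

**Proof of Theorem 1(b)**: Choose a bounded open set $O$, with $\overline O\subseteq U$, that contains all the fixed points in $U$. Let $\beta>0$ be the minimum of $|w-F_K(w)|$ on $\partial O$. Replace each message space by a finite $\eta$-net, where $\eta$ is to be chosen, and take any outside interests of size $\eta$.

Let $\Sigma$ be the set of profiles of randomized strategies, with the weak* topology. It is compact, convex and metrizable. Expected utilities are continuous on $\Sigma$, because their kernels can be approximated in $L^1$ by finite sums of products. Let $W(\sigma)\in X^0$ be the information agents' interim payment polynomials under $\sigma$. This is also continuous in $\sigma$.

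For $(w,\sigma)\in\overline O\times\Sigma$, let $\mathcal B(w,\sigma)$ be the set of profiles of best responses to $\sigma$ when each information agent's payment is replaced by $w_i(\theta_i,r_i)$. The outside interests and the probability agent's payment are unchanged. This correspondence has a closed graph and nonempty convex values.

Suppose that $\sigma\in\mathcal B(w,\sigma)$. Then almost every report of agent $i$ maximizes $w_i(\theta_i,\cdot)$ up to $O(\eta)$. By uniform strong concavity on $\overline O$, it lies within $O(\sqrt\eta)$ of $r_i^w$. So $\nu(\sigma)$ is within $O(\sqrt\eta)$ of $\nu(w)$, and for small $\eta$ it is within $\rho_0$ of $\nu^*$. The probability agent's expected payment is a constant minus $|y-\nu(\sigma)|^2$, so her report is also within $O(\sqrt\eta)$ of $\nu(w)$. Consequently
$$|W(\sigma)-F_K(w)|=O(\sqrt\eta).$$
The constants do not depend on $w$, the nets or the outside interests. Fix $\eta$ small enough that this distance is also below $\beta$.

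For $\tau\in[0,1]$, consider the correspondence
$$(w,\sigma)\mapsto\{(1-\tau)F_K(w)+\tau W(\sigma)\}\times\mathcal B(w,\sigma),$$
within the product of a large closed ball and $\Sigma$. By the choice of $\eta$, it has no fixed point with $w\in\partial O$. At $\tau=0$, we can further deform the second factor linearly to a constant without creating such a fixed point. By (I3) and Lemma 4, the index is nonzero throughout.

So at $\tau=1$ there is a fixed point, with $w=W(\sigma)$ and $\sigma\in\mathcal B(w,\sigma)$. This $\sigma$ is an equilibrium. Its moment vector is within $\rho_1$ of $\nu^*$, so its gain is at least $\mathrm{Val}(P^*)-\varepsilon$. ∎

## 6 The stakes needed for finite priors

A prior with finitely many signals is rigid, since a symmetry permutes finitely many feature vectors that span the feature spaces. For such priors, the question is how high the stakes must be. In this section we use the quadratic rule and outside interests of size 1. A single agent who is paid $-B(p-x)^2$ reports within $\sqrt{2/B}$ of her posterior. So stakes $2/\varepsilon$ lose at most $\varepsilon$, however many signals she has. This changes with a second agent.

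Let $g^\circ_x$ be the density of the circle prior. Call a prior on $\{0,\dots,k-1\}^2\times\{0,1\}$ *nearly circular* if, for all $\theta$ and $x$,
$$\big|k^2P(\theta_1,\theta_2,x)-g_x^\circ(2\pi\theta_1/k,\,2\pi\theta_2/k)\big|<1/k .$$
These priors form an open set, and they have $\mathrm{Val}(P)=1/8+O(1/k)$. For almost all of them, an agent's own forecast identifies her signal. So traders who simply announced their posteriors in turn would aggregate everything.

**Theorem 2** *(a) Let $k\ge20$ and let $P$ be nearly circular. For every mechanism with stakes at most $k/100$, there are outside interests of size 1 under which, in every equilibrium, the messages are independent of the signals and the event.*

*(b) Let $P$ be any finite prior for $n$ agents in which each signal has probability at least $\kappa>0$, and let $0<\varepsilon\le1$. Some mechanism with stakes at most $32n^2\ln(4n/\kappa)/(\varepsilon\kappa)$ guarantees quadratic gain $\mathrm{Val}(P)-\varepsilon$ against size 1.*

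For nearly circular priors, the bound in (b) is $O(k\log k/\varepsilon)$.

**Proof of (a)**: We use outside interests to turn the game into one on the circle. Give agent $i$ an additional shock $\zeta_i$, uniform on $[0,1]$, and set
$$\alpha_i=2\pi\big(\mu_i(\{0,\dots,\theta_i-1\})+\zeta_i\,\mu_i(\theta_i)\big).$$
This angle is uniform, and it almost surely determines $(\theta_i,\zeta_i)$. Since $|k\mu_i(\theta_i)-1|\le2/k$, it is within $6\pi/k$ of $2\pi\theta_i/k$.

The density of $(\alpha,x)$ with respect to independent uniform angles is $g_x(\theta)=P(\theta,x)/(\mu_1(\theta_1)\mu_2(\theta_2))$. For $k\ge20$, this is within $7/k$ of $g_x^\circ$ at the grid point. Also, $g_x^\circ$ is $\frac12$-Lipschitz in each angle. Therefore
$$|g_x(\theta)-g_x^\circ(\alpha)|\le 26/k,\qquad g(\theta)\ge0.9/1.21>0.74 .$$

Apply Proposition 1 to the same mechanism under the circle prior, obtaining outside interests $u^\circ$ of size $0.2$ with shocks $\omega^\circ$. For every participant, define
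$$u_i=\frac1{g(\theta)}\Big(u_i^\circ(\alpha,\omega^\circ,m)+\sum_x\big(g_x^\circ(\alpha)-g_x(\theta)\big)t_i(m,x)\Big).$$
Then $|u_i|\le(0.2+0.52)/0.74<1$. Moreover,
$$\sum_xg_x\,(t_i+u_i)=\sum_xg_x^\circ\,(t_i+u_i^\circ).$$
So the two games have the same strategies and the same expected utilities, and hence the same equilibria. In each equilibrium the messages depend only on $\omega^\circ$. ∎

For (b), we add a random bonus for each report to the group-rewarding mechanism. The argument adapts the isolation lemma [17] and the exponential perturbations of [14].

**Proof of (b)**: Messages are signals, and $p(m)=P(E\mid\theta=m)$, defined arbitrarily on impossible profiles. Put
$$\tau=\frac{\varepsilon}{n\ln(4n/\kappa)},\qquad\gamma=\frac{\kappa\tau}{16n}.$$
Draw independent exponential bonuses $b_{i,a}$ with mean $\tau$, one for each agent and message. There are at most $n/\kappa$ of them, so with probability at least $3/4$ all are at most $\varepsilon/n$.

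For now, pay agent $i$ the amount $b_{i,m_i}-(p(m)-x)^2$. On pure profiles $\sigma$, this game has the potential
$$\Psi_b(\sigma)=-\mathbb E(p(\sigma(\theta))-x)^2+\sum_{i,a}b_{i,a}\,P(\sigma_i(\theta_i)=a).$$
Let $\sigma^b$ be a maximizer, with ties broken in a fixed order. Let $\Psi(b)$ be the maximum, and let $\lambda_{i,a}(b)=P(\sigma_i^b(\theta_i)=a)$. The function $\Psi$ is convex with subgradient $\lambda$, so $\lambda_{i,a}$ is nondecreasing in $b_{i,a}$.

Call $(i,a)$ *tempting* if some signal of agent $i$ that does not send $a$ under $\sigma^b$ would lose less than $\gamma$ by switching to $a$. Let $\pi\ge\kappa$ be that signal's probability, and let $b^+$ be $b$ with $b_{i,a}$ raised by $2\gamma$. The subgradient inequality and the switched profile give
$$2\gamma\lambda_{i,a}(b^+)\ge\Psi(b^+)-\Psi(b)\ge-\gamma\pi+2\gamma(\lambda_{i,a}(b)+\pi).$$
So a tempting pair has $\lambda_{i,a}(b^+)-\lambda_{i,a}(b)\ge\kappa/2$.

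On the other hand, the density of $b^+$ is at most $e^{2\gamma/\tau}$ times that of $b$, so $\mathbb E\lambda_{i,a}(b^+)\le e^{2\gamma/\tau}\mathbb E\lambda_{i,a}(b)$. The $\lambda_{i,a}$ sum to $n$. By Markov's inequality and a union bound, some pair is tempting with probability at most
$$\frac{2n}\kappa\big(e^{\kappa/(8n)}-1\big)\le\frac12 .$$

We can therefore fix bonuses of at most $\varepsilon/n$ with no tempting pair. Comparing potentials with truthful reporting shows that $\sigma^b$ has gain at least $\mathrm{Val}(P)-\varepsilon$. Multiply all payments by $2/\gamma$, which gives the stated stakes. Every deviation from $\sigma^b$ now costs at least 2 in expected payment, so $\sigma^b$ is an equilibrium under all outside interests of size 1. ∎

## 7 Future research

Several questions remain. It would be interesting to extend Theorem 1 to priors of infinite rank, where the sequence of quotients need not end, and to remove the full-support assumption from part (a). One can also ask how much more can be guaranteed when outside interests depend only on the forecast and the payments, or when agents have an intrinsic preference for honesty. Theorem 2 leaves a logarithmic gap, and we do not know whether its upper bound can be made independent of the probability of the rarest signal. On the practical side, both of our mechanisms use the prior. Since probability agents can already be asked for the distribution of the reports, it is natural to ask whether they can supply the anchor $\nu^*$ as well.
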